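\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\renewcommand{\Im}{\operatorname{Im}}

\title{Collapse and Consistency of Logistic Gaussian Processes\\ with Numerically Normalised Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implementations of the logistic Gaussian process replace its normalising integral by a quadrature sum. If the observations are left unbinned, the likelihood then rewards the latent field at points that the normaliser never sees. We ask how many nodes keep the posterior consistent in the model of Paulin, Jung and Bencz\'ur, which has $K$ Fourier modes and $K$ cells of four Gauss nodes. At their value $K=100$, with a nearly uniform response marginal, the posterior diverges as the sample size $N$ grows, while the reported held-out log-likelihood tends to $+\infty$. For density estimation with $K\asymp N^\alpha$ and a Mat\'ern-$\nu$ prior, the four-point rule has a sharp threshold at $\alpha=1/(2\nu+1)$. Above it the posterior is consistent. Below it, where the minimax choice of $K$ for a smooth density lies, the predictive becomes singular. Consistency then requires order $\sqrt{\log N}$ nodes per cell, wherever they are placed, and Gauss nodes attain this order. For Gauss nodes the optimal rate requires order $\log N/\log\log N$ per cell. A single global rule with $2K-1$ nodes, half the original number, attains the optimal rate.
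\end{abstract}

\section{INTRODUCTION}

The logarithmic score is proper because a density must pay for height in one place with mass elsewhere. A numerical normaliser collects this payment only at its nodes. A flexible model may therefore learn to be high at the data and low at the nodes, and a held-out score computed with the same rule will count this as an improvement. It is not enough to know that the rule is accurate for a given integrand, because the integrand is chosen by the likelihood.

The logistic Gaussian process (LGP) of \citet{paulin2026} poses this problem in a clean form. Its response axis is a Fourier series on a circle of which only one half carries data. Observations enter at their own values, and the normaliser is a composite Gauss rule whose size is tied to the number of modes. The authors check the rule at fitted states and leave its effect on the posterior unmeasured. The consistency theory of the LGP and of log-density series assumes an exact integral \citep{barron1991,tokdar2007,vdv2008}. The closest result with quadrature is that of \citet{simpson2016} for Cox processes: for a fixed data set, the approximate posterior converges at the order of the rule as the nodes are refined. It does not say how the rule must grow with the data. Large-sample results exist for quadrature over parameters or latent variables \citep{bilodeau2024,aq2026}, and \citet{zhu2026} document fits that fail because a grid misses a narrow peak. Our true densities have no peaks, and may be uniform.

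Two known ideas lie behind our analysis. A likelihood normalised over finitely many points is unbounded when the observed statistic leaves their convex hull, as is familiar from Monte Carlo maximum likelihood \citep{geyer1992,hummel2012}. And nearly equispaced nodes do not control polynomials of high degree near the ends of an interval \citep{wilson1970,coppersmith1992,platte2011}. Regularisation restores control, as observed for Fourier extensions \citep{adcock2014} and proved for polynomial frames, on equispaced nodes with an oversampling factor logarithmic in the tolerance \citep{adcock2023}. In the LGP the prior is the regulariser and the tolerance shrinks with $N$. Our contributions are:
\begin{itemize}
\setlength\itemsep{0pt}
\item a proof that the conditional density estimator diverges for a fixed number of modes, and that its marginal likelihood has no maximum, under an explicit condition that covers the published $K$ (Section~\ref{sec:fixed});
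\item the sharp growth rate of $K$ at which the four-point rule becomes consistent and, below that rate, the number of nodes per cell needed for consistency, to within a factor $2.3$ for Gauss rules (Section~\ref{sec:threshold});
\item the order of the number of Gauss nodes per cell needed for the optimal rate, and a global rule that attains this rate with fewer than two nodes per mode (Section~\ref{sec:rates}).
\end{itemize}

\section{THE NUMERICALLY NORMALISED MODEL}
\label{sec:model}

\paragraph{Prior.}
The response $u$ lies in $[0,1]$, one half of the circle $\TT=\R/2\mathbb Z$. Let $\cT_K$ be the real trigonometric polynomials in $\pi u$ of degree less than $K$. Given a bounded feature map $\phi$ into $\R^J$ and amplitudes $A_k>0$, the latent field is
\[
g_\xi(u,x)=\sigma\,\phi(x)^\top\xi\,\psi(u),\qquad \psi(u)=(A_k\cos\pi ku,\,-A_k\sin\pi ku)_{1\le k<K},
\]
where $\xi\in\R^{J\times2(K-1)}$ has independent standard normal entries. The hyperparameters and the response transform are fixed.

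\paragraph{Quadrature rules.}
A rule $Q$ is a probability measure on finitely many nodes in $[0,1]$, and $Qf$ is the integral of $f$ under it. A \emph{composite} rule repeats a rule with $q$ nodes $t_i\in[0,1]$ and weights $w_i$ on each of $K$ cells,
\[
Qf=\frac1K\sum_{j=0}^{K-1}\sum_{i=1}^qw_i\,f\Bigl(\frac{j+t_i}K\Bigr).
\]
We call it \emph{regular} if all $w_i\ge q^{-2}$ and consecutive $t_i$, taken modulo one, are at most $3/5$ apart. Simpson's rule is regular, as are the midpoint and Gauss--Legendre rules with $q\ge2$. We call the latter \emph{Gauss rules}. \citet{paulin2026} use the Gauss rule with $q=4$.

\paragraph{Posterior and predictive.}
For each $x$ put
\[
p_g=\frac{e^g}{\int_0^1e^g},\qquad p^Q_g=\frac{e^g}{Qe^g}.
\]
The data $(x_n,u_n)$ are independent with a common law $\PP_0$, conditional density $p_0$ and empirical measure $\PP_N$. The posterior $\Pi_N$ is proportional to the prior times $\prod_np^Q_g(u_n\mid x_n)$. The reported predictive is $\bar p^Q=\E_{\Pi_N}p_g^Q$, and we call $\PP_0\log\bar p^Q$ the \emph{reported score}. It is the held-out log-likelihood on an infinite test set. The properly normalised predictive is $\bar p=\E_{\Pi_N}p_g$.

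\section{A FIXED NUMBER OF MODES}
\label{sec:fixed}

The first node of the four-point rule is at distance $0.069/K$ from the end of the interval. A polynomial on a half circle can resolve distances of order $K^{-2}$ there. For large $K$ it can therefore keep its positive part outside the nodes.

\begin{proposition}\label{prop:F}
Let $Q$ be the four-point Gauss rule on $K$ cells, and let $m$ be a bounded function on $[0,1]$ with $0<\sup m\le(K/27)\inf m$. Then some $F\in\cT_K$ is non-positive at every node and has $\int_0^1Fm>0$.
\end{proposition}

Along $F$ the expected log-likelihood grows linearly. Only the Gaussian prior stops it, at a distance proportional to $N$.

\begin{theorem}\label{thm:fixed}
Fix $K$ and the four-point Gauss rule. Suppose that the span of the features contains a function $\rho\ge0$ for which $m(u)=\E[\rho(x)p_0(u\mid x)]$ satisfies the condition of Proposition~\ref{prop:F}. Then there is $\xi^*\ne0$ such that, almost surely:
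\begin{enumerate}
\setlength\itemsep{0pt}
\item[(a)] $N^{-1}\PP_0\log\bar p^Q\to\nm{\xi^*}_F^2>0$;
\item[(b)] $N^{-1}\log\bar p(u\mid x)\to g_{\xi^*}(u,x)-\max_{[0,1]}g_{\xi^*}(\cdot,x)$ uniformly, and for a set of $x$ of positive probability the limit is negative at all but finitely many $u$;
\item[(c)] for all large $N$, the marginal likelihood tends to infinity as $\sigma\to\infty$.
\end{enumerate}
If $K=100$, $\rho\equiv1$ and $m\equiv1$, the marginal likelihood is unbounded with probability at least $1-e^{-N/60000}$ for every $N$.
\end{theorem}

The proofs are in Appendix~\ref{app:fixed}. The hypothesis describes the situation that the model aims for, since its transform makes the marginal of $u$ nearly uniform. At $K=100$ it allows $m$ to vary by a factor $3.7$. The conditional densities are otherwise arbitrary. Parts (a) and (b) say that the reported score improves without limit while the estimate concentrates on finitely many points.

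\section{A GROWING NUMBER OF MODES}
\label{sec:growing}

We now take a single constant feature, which is density estimation. Norms $\nm\cdot_\infty$ and $\nm\cdot_2$ are taken on $[0,1]$. Throughout this section we assume:
\begin{itemize}
\setlength\itemsep{0pt}
\item $A_k^2\asymp k^{-2\nu-1}$ with $\nu>1$, as for the Mat\'ern spectrum;
\item $p_0$ is positive and in $C^\beta[0,1]$, with $\beta>\nu+\frac12$;
\item $K\asymp N^\alpha$ with $0<\alpha<\frac12$, and composite rules have $2\le q\le(\log N)^2$.
\end{itemize}
The relevant quantity is the signal-to-noise ratio of the last mode,
\[
\Lambda=\frac N{K^{2\nu+1}},\qquad L=\log\Lambda .
\]
For $\alpha<1/(2\nu+1)$ we have $L\asymp\log N$.

\subsection{Consistency needs $\sqrt{\log N}$ nodes per cell}
\label{sec:threshold}

A sequence of rules is \emph{consistent} if $\Pi_N(\nm{\log p_g-\log p_0}_\infty>\delta)\to0$ in probability for every $\delta>0$. It \emph{collapses} if there are data-dependent sets $E_N\subset[0,1]$ such that, in probability,
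\[
\lvert E_N\rvert\to0,\qquad\int_{E_N}\bar p\to1,\qquad\int_0^1\bar p^Q\to\infty .
\]
Collapse implies that the total variation distance from $\bar p$ to $p_0$ tends to one.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\setlength\itemsep{0pt}
\item[(a)] If $\alpha>1/(2\nu+1)$, every regular rule is consistent.
\item[(b)] If $\alpha<1/(2\nu+1)$, every regular rule with $\limsup q^2/L<1/(4\pi)$ collapses, and so does every Gauss rule with $\limsup q^2/L<\pi/16$. If moreover $q$ is bounded and $\alpha<1/(2\nu+2)$, the reported score tends to $+\infty$ in probability.
\item[(c)] If $\alpha<1/(2\nu+1)$, every Gauss rule with $\liminf q^2/L>1$ is consistent.
\end{enumerate}
\end{theorem}

For the four-point rule, (a) and (b) give a sharp threshold at $K=N^{1/(2\nu+1)}$. The failure occurs for the \emph{smaller} models, although the number of nodes per mode is the same on both sides. Part (b) also shows that no rearrangement within the cell helps by more than a constant factor, not even placing nodes at the endpoints.

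\paragraph{Where the square root comes from.}
In the interior of $[0,1]$ the errors of successive cells cancel, so only the two ends matter (Appendix~\ref{app:reduction}). On the half circle without data, the prior lets the top modes be about $e^{L/2}$ times larger than the likelihood allows on $[0,1]$. With this range a polynomial can oscillate about $\sqrt L$ times within the first cell. If there are fewer nodes than oscillations, one of them fits between two nodes (Appendix~\ref{app:collapse}). If there are more, the field is close to an algebraic polynomial on each cell, which the Gauss nodes both determine and integrate (Appendix~\ref{app:consistency}).

\subsection{A smaller rule attains the optimal rate}
\label{sec:rates}

Put $z=\sqrt2\sin\{\pi(u-\frac12)/2\}$. Then $\sin\pi u=1-z^2$ and $du=\omega(z)\,dz$ on $[-1,1]$, where $\omega(z)=\frac2\pi(2-z^2)^{-1/2}$. The \emph{arc rule} is the Gaussian rule for $\omega$ with $2K-1$ nodes, mapped back to $u$ \citep{dafies2012}. It is exact on $\cT_{2K-1}$. Indeed, the odd part of such a function about $\frac12$ vanishes by symmetry, and its even part is a polynomial of degree at most $4K-4$ in $z$.

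\begin{theorem}\label{thm:rate}
Let $\alpha<1/(2\nu+1)$ and $\epsilon_N=\sqrt{K/N}+K^{-\beta}$.
\begin{enumerate}
\setlength\itemsep{0pt}
\item[(a)] For the arc rule, the exact integral, or a Gauss rule with $q\ge3\log N/\log\log N$, we have $\Pi_N(\nm{\log p_g-\log p_0}_2>M_N\epsilon_N)\to0$ in probability whenever $M_N\to\infty$.
\item[(b)] For a Gauss rule with $q=o(\log N/\log\log N)$ and uniform $p_0$, we have $\Pi_N(\nm{\log p_g}_2<K^{-1/2}N^{-\delta})\to0$ in probability for every $\delta>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. The case of the exact integral follows \citet{barron1991} and is included for comparison. At $\alpha=1/(2\beta+1)$, $\epsilon_N$ is the minimax rate $N^{-\beta/(2\beta+1)}$, and this $\alpha$ is below $1/(2\nu+2)$. With the same prior and data, the arc rule is then rate-optimal, while the four-point rule has twice as many nodes, collapses, and reports a diverging score. Table~\ref{tab} collects the regimes.

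\begin{table}[h]
\caption{Behaviour of the posterior for $\alpha<1/(2\nu+1)$.}\label{tab}
\begin{center}\small
\begin{tabular}{lll}
\toprule
rule & nodes per mode & outcome\\
\midrule
any regular composite & $q\le0.28\sqrt L$ & collapse\\
composite Gauss & $q\le0.44\sqrt L$ & collapse\\
composite Gauss & $1.01\sqrt L\le q=o(\log N/\log\log N)$ & consistent, but misses the rate $\epsilon_N$ for uniform $p_0$\\
composite Gauss & $q\ge3\log N/\log\log N$ & rate $\epsilon_N$\\
arc rule & fewer than $2$ & rate $\epsilon_N$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{What is not covered.}
First, Theorems~\ref{thm:main} and~\ref{thm:rate} have no covariates and omit the numerical floor that \citet{paulin2026} add to the spectrum. Theorem~\ref{thm:fixed} allows both. Second, we do not determine the critical value of $q/\sqrt L$ between $\sqrt\pi/4$ and $1$, nor the behaviour at $\alpha=1/(2\nu+1)$. Third, the collapse is asymptotic and sets in very late for smooth densities: formally, $q=4$ meets the condition of Theorem~\ref{thm:main}(b) only for $L>81$. We do not claim that the published fits have collapsed, and their quadrature audits indicate that they have not. Of our negative results, only the unbounded marginal likelihood is proved at their sample sizes, and it is compatible with a useful local maximum.

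\section{DISCUSSION}

With unbinned data, the quadrature rule is part of the statistical model. A fixed number of nodes per mode, repeated cell by cell, is consistent when the prior suppresses the last mode, and fails when the data determine that mode to polynomial accuracy. A held-out score with the same normaliser need not reveal the failure. For smooth positive densities the cause lies at the ends of the interval, and changing the nodes and weights removes it. This change preserves the strong log-concavity on which the sampler relies. Conditional densities that are sharply peaked, or whose support ends inside the interval, may need more nodes than our bounds require. We leave that case open.

\subsection*{AI Use Statement}
The results and text of this paper were produced by a large language model. No numerical experiments were run.

\appendix

\section{STANDARD FACTS}

We write $\nm\cdot_\TT$ for the supremum norm on the circle.

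\paragraph{(F1) Log-concave laws.}
For every rule, $\Pi_N\propto e^{-U}$ on $\R^d$ with $\nabla^2U\succeq I$, because $\log Qe^g$ is convex. Let $\hat\xi$ be the mode. Integration by parts gives $\E\langle\nabla U,\xi-\hat\xi\rangle=d$, so $\E[U-\min U]\le d$ and $\E\nm{\xi-\hat\xi}^2\le d$. Also $\operatorname{Cov}(\xi)\preceq I$, and $1$-Lipschitz functions of $\xi$ are sub-Gaussian with variance proxy one \citep{bakry2014}.

\paragraph{(F2) Legendre zeros.}
The zeros $\cos\vartheta_i$ of the Legendre polynomial $P_n$, ordered by increasing $\vartheta_i$, satisfy $(i-\frac12)\pi<(n+\frac12)\vartheta_i<i\pi$ and $(n+\frac12)\vartheta_1<j_0=2.4048\ldots$ \citep[Chapter~6]{szego1975}. The Gauss nodes are $t_i=\sin^2(\vartheta_i/2)$ with $n=q$, and $1/w_i=\sum_{k<q}(2k+1)P_k(\cos\vartheta_i)^2\le q^2$. This gives regularity for $q\ge4$. The cases $q=2,3$ follow by inspection.

\paragraph{(F3) Polynomial inequalities.}
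See \citet{borwein1995} and \citet{devore1993}. For $f$ of degree at most $n$ in $\pi u$, $\nm{f'}\le\pi n\nm f$ in $L^1(\TT)$ and $L^\infty(\TT)$, and $\lvert f(z)\rvert\le\nm f_\TT e^{\pi n\lvert\Im z\rvert}$ (Bernstein). Also $\nm{f'}_\infty\le Cn^2\nm f_\infty$ on $[0,1]$ (Videnskii), and hence $\nm f_\infty\le Cn\nm f_2$. An algebraic polynomial of degree less than $n$ on $[0,1]$ satisfies $\nm{p'}_\infty\le2n^2\nm p_\infty$ (Markov) and $\nm p_\infty\le n\nm p_2$ (Nikolskii). A function that is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho$ is within $2M\varrho^{-n}/(\varrho-1)$ of a polynomial of degree $n$ on the interval.

\section{PROOFS FOR A FIXED NUMBER OF MODES}
\label{app:fixed}

\paragraph{Proof of Proposition~\ref{prop:F}.}
We adapt the Chebyshev--Markov--Stieltjes argument. Use the variable $z$ of Section~\ref{sec:rates} and put $y=1-z^2=\sin\pi u$. Let $z_K$ be the largest zero of $P_K$, and let
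\[
y_K=1-z_K^2,\qquad R(z)=\frac{y_KP_K(z)}{z^2-z_K^2},\qquad I=\int_{-1}^1R^2\,dz .
\]
Since $R$ has degree $K-2$, orthogonality gives $\int(y_K-y)R^2dz=y_K\int P_KR\,dz=0$.

The hypothesis forces $K\ge27$. Every node has $y\ge y_1=\sin(\pi t_1/K)$, where $t_1=0.06943\ldots$, so $y_1>0.218/K$. By (F2), $y_K<5.79/K^2$. Hence $y_1>My_K$ with $M=K/27$.

Let $F=(y_1-y)R^2$. It is a polynomial of degree $K-1$ in $y$, so $F\in\cT_K$, and it is non-positive at the nodes. We have $\int F\,dz=(y_1-y_K)I$ and $\int F_-\,dz\le\int yR^2dz=y_KI$. The weight $\omega$ increases with $\lvert z\rvert$, so with $\omega_1$ its value where $y=y_1$,
\[
\int_0^1Fm\,du\ge\omega_1\inf m\Bigl(\int F_+dz-M\int F_-dz\Bigr)\ge\omega_1\inf m\,(y_1-My_K)I>0.\qquad\qed
\]

\paragraph{Proof of Theorem~\ref{thm:fixed}.}
Let $\Delta(\xi)=\PP_0\{g_\xi(u,x)-\max_vg_\xi(v,x)\}$, the maximum being over the nodes, and define $\Delta_N$ likewise with $\PP_N$. These functions are concave, positively homogeneous and uniformly Lipschitz. So $\Delta_N\to\Delta$ locally uniformly, almost surely.

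For some $\xi$, $g_\xi$ equals $\rho(x)F(u)$ up to a function of $x$. For this $\xi$, $\Delta(\xi)\ge\int Fm>0$. The maximiser $\xi^*$ of $\Delta(\xi)-\frac12\nm\xi_F^2$ is therefore non-zero, and optimality along its ray gives $\Delta(\xi^*)=\nm{\xi^*}_F^2$.

The difference $\log Qe^g-\max_vg(v)$ is bounded. Thus $N^{-2}U(N\xi)=\frac12\nm\xi_F^2-\Delta_N(\xi)+O(1/N)$ uniformly, and $\hat\xi/N\to\xi^*$. Both $\log p^Q_{g_\xi}$ and $\log p_{g_\xi}$ are Lipschitz in $\xi$, uniformly in $(u,x)$. By (F1), $\E e^{C\nm{\xi-\hat\xi}}$ is bounded in $N$ for each $C$. So $\log\bar p^Q$ and $\log\bar p$ are within $O(1)$ of their plug-in values at $\hat\xi$. Dividing by $N$ gives (a) and the limit in (b). Since $\Delta(\xi^*)>0$, the polynomial $g_{\xi^*}(\cdot,x)$ is non-constant with positive probability, and then it has finitely many maximisers.

For (c), use $\log Qe^g\le\max_vg(v)$. The marginal likelihood at amplitude $s\sigma$ is at least the prior mean of $e^{sN\Delta_N(\xi)}$. This tends to infinity with $s$ as soon as $\Delta_N$ is positive at one point, and hence on an open set.

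For the last claim take $F=(3-y/y_K)R^2$, which is non-positive at the nodes because $100/27>3$. It suffices to show $\PP_NF>0$. By the Christoffel--Darboux formula, $P_K(z)/(z-z_K)$ is a positive combination of $P_0,\dots,P_{K-1}$. Symmetrising shows that $R$ is a non-negative combination, so $\lvert R\rvert\le R(1)=1$. Together with $\lvert R\rvert\le y_K/\lvert y-y_K\rvert$ this gives $-\frac18\le F\le3$.

Monotonicity of $\omega$ gives $\PP_0\{(1-y/y_K)R^2\}\ge0$. Hence $\PP_0F\ge2\PP_0R^2$ and $\PP_0F_-\le\PP_0R^2$, and so $\PP_0F^2\le3\PP_0\lvert F\rvert\le6\PP_0F$. The $K$-point Gauss formula gives $I=y_K/z_K^2$. With $\omega\ge0.45$ and (F2), $\PP_0F\ge0.9\sin^2(\pi/201)>2.19\cdot10^{-4}$. Therefore
\[
\PP_0e^{-F/6}\le1-\Bigl(\frac16-\frac{e^{1/48}}{12}\Bigr)\PP_0F\le1-\frac1{60000},
\]
and Markov's inequality completes the proof. \qed

\section{REDUCTION TO THE ENDS OF THE INTERVAL}
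\label{app:reduction}

From here on the assumptions of Section~\ref{sec:growing} hold and $N$ is large. Constants $C,c>0$ do not depend on $N$. The symbol $\tau$ denotes a quantity smaller than every power of $1/N$, and $\ell=\lceil\log N\rceil$.

\paragraph{Typical fields.}
For $g\in\cT_K$ let $\nm g_H$ be the Euclidean norm of its coefficient vector $\xi$, ignoring the constant term. Then $\nm g_H^2\le CK^{2\nu+1}\int_\TT g^2$, and $\nm g_\TT\le C\nm g_H$ if the constant term is zero. The posterior is proportional to $e^{N\Psi}$, where
\[
\Psi(g)=\PP_Ng-\log Qe^g-\frac{\nm g_H^2}{2N}.
\]
Call $g$ \emph{typical} if $\Psi(g)\ge\max\Psi-K\log N/N$. By (F1) this has posterior probability at least $1-2/\log N$. By concavity the posterior mean $\bar g$ is also typical. Since $\operatorname{Cov}(\xi)\preceq I$ and $\sum k^2A_k^2<\infty$,
\begin{equation}\label{eq:fluct}
\E_{\Pi_N}\nm{g-\bar g}_\TT^2\le C .
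\end{equation}

Extend $\log p_0$ to a function in $C^\beta(\TT)$. Let $g_0$ and $p_1$ be de la Vall\'ee Poussin means of $\log p_0$ and $p_0$ of degree at most $K/2$. Their uniform errors are $O(K^{-\beta})$, and $\nm{g_0}_H\le C$ because $\beta>\nu+\frac12$. Put $Q_0f=Q(e^{g_0}f)/Qe^{g_0}$. For a composite rule, $Q_0$ has density $p_0+O(1/K)$ with respect to $Q$.

To each $g$ we attach $h=g-g_0-\text{const}$, with the constant chosen so that $Q_0e^h=1$. Then
\begin{equation}\label{eq:psi}
\Psi(g)=\PP_Ng_0-\log Qe^{g_0}+\PP_Nh-\frac{\nm g_H^2}{2N}.
\end{equation}
A typical $g$ has $\Psi(g)\ge\Psi(0)-1=-1$. This gives $\nm g_H\le CN$ and so $\nm h_\TT\le CN$. We write $S=\nm h_\infty$ and use
\begin{equation}\label{eq:D}
D(s)=e^s-1-s\ge\frac{s^2}{2+\lvert s\rvert},\qquad\text{so that}\qquad\lvert s\rvert\le D(s)+\sqrt{2D(s)}.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\eta_1=(\log N)^3\sqrt{K/N}$. With probability tending to one, every cell $I$ and every $f\in\cT_{2K}$ with $\nm f_\TT\le N^2$ satisfy
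\[
\lvert(\PP_N-\PP_0)(f1_I)\rvert\le\eta_1\int_I\lvert f\rvert+\tau .
\]
\end{lemma}
\begin{proof}
By (F3), $f$ is within $N^2(2\pi)^\ell/\ell!=\tau$ on $I$ of a Taylor polynomial $p$ of degree less than $\ell$. In the Legendre basis of $I$, the $k$th coefficient of $p$ is at most $(2k+1)K\int_I\lvert p\rvert$ in absolute value. The $K\ell$ basis functions are bounded by one and have variance $O(1/K)$. By Bernstein's tail bound, their sampling errors are all at most $C\sqrt{\log N/(KN)}$ with probability tending to one. Sum over $k<\ell$.
\end{proof}

We work on this event. Since $\alpha<\frac12$, we can fix a small $c_0>0$ such that $\eta=N^{-c_0}K^{-1/2}$ satisfies $q^2(\eta_1+1/K)=o(\eta)$ and $K\log N/N\le\eta^2$.

\paragraph{A cutoff.}
Let $b=\ell^3/K$ and $B=[0,b]\cup[1-b,1]$. With $n=\lfloor K/(20\ell)\rfloor$, the kernel $\{\sin(\pi nu/2)/(n\sin(\pi u/2))\}^{2\ell}$ has degree at most $K/20$ and mass at least $c/K$. For $b/2\le\lvert u\rvert\le1$ it is at most $(C/\ell^2)^{2\ell}=\tau$. Normalise it and convolve it with the indicator of $[b/2,1-b/2]$. The result $\chi$ has degree at most $K/20$ and values in $[0,1]$. It satisfies $\chi\le\tau$ on $[1,2]$, and $\bar\chi:=1-\chi\le\tau$ on $[b,1-b]$.

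\begin{lemma}\label{lem:basic}
For a regular rule, every typical $g$ and every $F\in\cT_K$,
\begin{align}
\int_0^1\chi\lvert h\rvert&\le Cq^2Q_0(\chi\lvert h\rvert)+\tau,\label{eq:mz}\\
\PP_Nh+\tfrac12Q_0\{\chi D(h)\}&\le\PP_N(\bar\chi h)-Q_0\{\bar\chi(e^h-1)\}+C\eta^2,\label{eq:upper}\\
\PP_Nh-\frac{\nm h_H^2}{4N}&\ge\PP_NF-\log Q_0e^F-\frac{\nm F_H^2}N-C\eta^2.\label{eq:lower}
\end{align}
\end{lemma}
\begin{proof}
Let $Q^\TT$ continue the rule over all $2K$ cells of the circle. It integrates $\cT_{2K}$ exactly, since $\sum_{j<2K}e^{i\pi kj/K}=0$ for $0<k<2K$. Put $f=\chi h$. It has degree at most $1.05K$ and is at most $\tau$ in absolute value on $[1,2]$.

Every point of $\TT$ is within $0.3/K$ of a node, and each node has weight at least $1/(q^2K)$. Comparing $f$ with its value at the nearest node gives
\[
\int_\TT\lvert f\rvert\le q^2Q^\TT\lvert f\rvert+\frac{0.3}K\int_\TT\lvert f'\rvert\le q^2Q^\TT\lvert f\rvert+0.99\int_\TT\lvert f\rvert,
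\]
by (F3) and $0.315\pi<0.99$. This proves \eqref{eq:mz}.

Since $p_1f\in\cT_{2K}$, we have $\lvert\int_0^1p_1f-Q(p_1f)\rvert\le\tau$. Both $p_0$ and the density of $Q_0$ are within $C/K$ of $p_1$. With Lemma~\ref{lem:noise}, \eqref{eq:mz} and \eqref{eq:D},
\[
(\PP_N-Q_0)(\chi h)\le\eta\,Q_0(\chi\lvert h\rvert)+\tau\le\tfrac12Q_0\{\chi D(h)\}+C\eta^2 .
\]
As $Q_0(e^h-1)=0$, we also have $Q_0(\chi h)=-Q_0\{\bar\chi(e^h-1)\}-Q_0\{\chi D(h)\}$. Adding these proves \eqref{eq:upper}.

Finally, \eqref{eq:lower} is the inequality $\Psi(g)\ge\Psi(g_0+F)-\eta^2$, rewritten using \eqref{eq:psi} and $\nm{g_0}_H\le C$.
\end{proof}

Substituting $e^h-1=h+D(h)$ in \eqref{eq:upper} gives
\begin{equation}\label{eq:upper2}
\PP_Nh+\tfrac12Q_0D(h)\le(\PP_N-Q_0)(\bar\chi h)+C\eta^2\le CbS+C\eta^2,
\end{equation}
where the last step uses $\PP_N(B)+Q_0(B)\le Cb$. With $F=0$ in \eqref{eq:lower} we obtain
\begin{equation}\label{eq:energy}
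\tfrac12Q_0D(h)+\frac{\nm h_H^2}{4N}\le(\PP_N-Q_0)(\bar\chi h)+C\eta^2 .
\end{equation}

\section{PROOF OF COLLAPSE}
\label{app:collapse}

Here $\alpha<1/(2\nu+1)$. We place a Fej\'er--Korovkin type kernel in a gap between two nodes of the first cell.

\begin{lemma}\label{lem:bump}
Fix $\theta\in(0,1)$ and $t_0,\gamma>0$, and put $\kappa=\frac12\sqrt{\pi\theta L}$. Suppose that for each large $N$ some interval $(t_-,t_+)\subset[t_0,1]$ contains no $t_i$ and satisfies $\kappa(\sqrt{t_+}-\sqrt{t_-})\ge(1+\gamma)\pi$. Then there is $F\in\cT_K$, non-positive at every node, with $\nm F_H^2\le CLK^{2\nu}\Lambda^\theta$ and, with probability tending to one, $\PP_NF\ge c/(K\sqrt L)$.
\end{lemma}
\begin{proof}
\emph{Change of variable.} Shrink the interval so that equality holds. Put $\varepsilon=\theta L/(2\pi K)$ and
\[
y(u)=1-\frac{\sin^2\{\pi(u-1+\varepsilon)/2\}}{\cos^2(\pi\varepsilon/2)}=\frac{\sin(\pi u/2)\sin(\pi\varepsilon+\pi u/2)}{\cos^2(\pi\varepsilon/2)} .
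\]
This has degree one in $\pi u$ and is symmetric about $1-\varepsilon$. It increases from $0$ to $1$ on $[0,1-\varepsilon]$. On the arc $[2-2\varepsilon,2]$ it lies in $[-\tan^2(\pi\varepsilon/2),0]$. For $u=t/K\in[0,1]$ let $\vartheta=\arcsin\sqrt y$ and $s(t)=K\vartheta$. The product formula gives
\begin{itemize}
\setlength\itemsep{0pt}
\item $s(t)=(1+o(1))\kappa\sqrt t$ uniformly on $[0,2]$;
\item $s'(t)=(1+o(1))\kappa/(2\sqrt t)$ uniformly on $[t_0/2,2]$;
\item $s(t)^2\ge ct(L+t)$ on $[0,K]$.
\end{itemize}
So $[s(t_-),s(t_+)]$ has length $(1+\gamma+o(1))\pi$. Let $s_0=K\vartheta_0$ be its midpoint, so that $s_0\asymp\kappa$.

\emph{Construction.} With $w=(1+\gamma/2)\pi/2$, put
\[
W(\vartheta)=\frac{\{\sin^2(w/K)-\sin^2\vartheta\}\cos^2K\vartheta}{K^2\{\sin^2(\pi/2K)-\sin^2\vartheta\}^2},\qquad F=W(\vartheta-\vartheta_0)+W(\vartheta+\vartheta_0).
\]
The denominator divides $\cos^2K\vartheta$ as a polynomial in $\cos\vartheta$. So $W$ is a cosine polynomial of degree $K-1$ in $2\vartheta$. Hence $F$ is a polynomial of degree at most $K-1$ in $\cos2\vartheta=1-2y$, and $F\in\cT_K$. On $[0,1]$ it can be positive only where $\lvert s-s_0\rvert<w$, and this region contains no node.

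\emph{Mean.} For $\lvert s\rvert\le2K$ we have $\lvert W(s/K)\rvert\le C/(1+s^2)$, and pointwise
\[
W(s/K)\to W_\infty(s)=\frac{(w^2-s^2)\cos^2s}{(\pi^2/4-s^2)^2}.
\]
The function $\cos^2s/(\pi^2/4-s^2)$ is integrable, has exponential type $2$ and vanishes on $\pi/2+\pi\mathbb Z$. By Poisson summation its integral is zero. Since $w>\pi/2$, it follows that $\int W_\infty>0$.

Change variable from $t$ to $s-s_0$ and use dominated convergence. The first term of $F$, integrated over $t\in[t_0/2,2]$, gives $(2\sqrt{t_-}/\kappa)(\int W_\infty+o(1))$. All other contributions from $t\le2$ are $O(\kappa^{-2})$. For $t\ge2$ we have $\lvert F\rvert\le C/s^2\le C/\{t(L+t)\}$, which contributes $O(\log L/L)$. Thus $\int_0^KF(t/K)\,dt\ge c/\sqrt L$.

The same bounds and $p_0(t/K)=p_0(0)+O(t/K)$ give $\PP_0F\ge c/(K\sqrt L)$ and $\int_0^1F^2\le C/K$. The variance of $\PP_NF$ is then $O(1/(KN))=o(1/(K^2L))$, and Chebyshev's inequality gives the lower bound on $\PP_NF$.

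\emph{Norm.} By symmetry $\int_0^{2-2\varepsilon}F^2\le C/K$. As a polynomial in $1-2y$, $F$ is bounded by $C$ on $[-1,1]$. Outside this interval it grows no faster than the Chebyshev polynomial, so on the remaining arc
\[
\lvert F\rvert\le C\exp\{2K\tan(\pi\varepsilon/2)\}\le Ce^{\pi K\varepsilon}=C\Lambda^{\theta/2}.
\]
Hence $\int_\TT F^2\le CL\Lambda^\theta/K$, which gives the bound on $\nm F_H$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
\emph{A gap exists.} The lemma needs a gap of length $(1+\gamma)2\sqrt{\pi/(\theta L)}$ between the values $\sqrt{t_i}$. Any $q$ points leave a gap of length $(1-\sqrt{t_0})/(q+1)$ in $[\sqrt{t_0},1]$. If $\limsup q^2/L<1/(4\pi)$, this suffices for small $t_0,\gamma$ and $\theta$ near one. If $q$ is bounded, it suffices for every $\theta$.

For a Gauss rule and a small fixed $\delta$, (F2) shows that at most $\delta q/\pi+3$ of the values $\sqrt{t_i}=\sin(\vartheta_i/2)$ lie in $[\sin(\delta/2),\sin\delta]$. They leave a gap of length at least $(1-\delta)(\pi/2)/(q+4\pi/\delta)$. This suffices if $\limsup q^2/L<\pi/16$.

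\emph{Typical fields are singular.} Apply \eqref{eq:lower} to multiples $\lambda F$, $\lambda>0$. Since $\log Q_0e^{\lambda F}\le0$, optimising over $\lambda$ gives
\begin{equation}\label{eq:gain}
\PP_Nh+C\eta^2\ge\frac{N(\PP_NF)^2}{4\nm F_H^2}\ge\frac{c\Lambda^{1-\theta}}{KL^2}\ge\frac{N^{c}}K .
\end{equation}
Let $\zeta=\log\int_0^1e^h$. By Lemma~\ref{lem:noise}, the bound $\eta_1\le\min p_0$ and Jensen's inequality,
\[
\PP_N(\bar\chi h)\le\int_0^1\bar\chi\,(p_0h+\eta_1\lvert h\rvert)+\tau\le C\int_Bh_++\tau\le Cb\log\Bigl(1+\frac{e^\zeta}{2b}\Bigr)+\tau .
\]
Also $-Q_0\{\bar\chi(e^h-1)\}\le Q_0\bar\chi\le Cb$. So \eqref{eq:upper} and \eqref{eq:gain} yield
\[
\frac{N^c}K+\tfrac12Q_0\{\chi D(h)\}\le Cb(\zeta_++\log N).
\]
As $b=\ell^3/K$, it follows that $\zeta\ge N^{c/2}$ and $Q_0\{\chi D(h)\}\le Cb\zeta$. By \eqref{eq:D} and \eqref{eq:mz}, $\int_0^1\chi\lvert h\rvert\le Cq^2(b\zeta+1)$. The set $E=\{h>\zeta/2\}$ therefore has measure at most $2b+Cq^2(b+1/\zeta)\to0$. Outside $E$ we have $p_g\le Ce^{-\zeta/2}$, and $\int_0^1p_g^Q\ge ce^\zeta$.

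\emph{The predictive.} Apply the last step to $\bar g$, and let $E_N$ be the resulting set. By \eqref{eq:fluct}, $\nm{g-\bar g}_\TT\le\log N$ with posterior probability tending to one. In that case $p_g\le N^2p_{\bar g}$ and $p_g^Q\ge N^{-2}p^Q_{\bar g}$. Hence $\int_{E_N^c}\bar p\to0$ and $\int_0^1\bar p^Q\to\infty$.

\emph{The reported score.} Let $\delta_N=\sup\{\lvert(\PP_N-\PP_0)g\rvert:\nm g_H\le1\}$. Then $\E N\delta_N^2\le\sigma^2\sum_kA_k^2\le C$. Jensen's inequality and (F1) give
\[
\PP_0\log\bar p^Q\ge\E_{\Pi_N}\Bigl[\Psi(g)+\frac{\nm g_H^2}{2N}-\delta_N\nm g_H\Bigr]\ge\max\Psi-\frac{2K}N-\frac{N\delta_N^2}2 .
\]
Moreover $\max\Psi\ge\sup_\lambda\Psi(\lambda F)\ge c\Lambda^{1-\theta}/(KL^2)$. If $q$ is bounded and $\alpha<1/(2\nu+2)$, this diverges for small $\theta$. \qed

\section{PROOF OF CONSISTENCY}
\label{app:consistency}

Since $\log p_g=g_0+h-\log\int_0^1e^{g_0+h}$, it suffices to show that $S\to0$ uniformly over typical $g$. Fix an integer $r>\nu$.

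\paragraph{Proof of Theorem~\ref{thm:main}(a).}
Let $K_*=N^{1/(2\nu+1)}$, $X=K_*Q_0D(h)$ and $Y=K_*^{-\nu}\nm h_H$. Then $Y^2=K_*\nm h_H^2/N$. We have $K_*b\to0$ and $K_*\eta^2\to0$. So \eqref{eq:energy} and the last bound in \eqref{eq:upper2} give $X+Y^2\le o(1)(1+S)$.

Split $h=h_1+h_2$ into the frequencies below and above $K_*$. By Cauchy--Schwarz and $1<\nu<r$,
\[
\nm{h_2}_\TT\le CY,\qquad\nm{h_2'}_\TT\le CK_*Y,\qquad\nm{h_1^{(r)}}_\TT\le CK_*^rY .
\]
Apply Taylor's theorem and Markov's inequality to $h_1$ on subintervals of $[0,1]$ of length $1/K_*$. This gives $\nm{h'}_\infty\le CK_*(S+Y)$.

If $S\ge Y$, then $\lvert h\rvert\ge S/2$ on an interval of length $c/K_*$. This interval contains many cells, so its $Q_0$-mass is at least $c/K_*$. By \eqref{eq:D} we then have $S\le C(X+\sqrt X)$. In either case $S\le C(X+\sqrt X+Y)$. Together with the first bound, this forces $X,Y,S\to0$. \qed

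For part (c) we need to control a polynomial on one cell when it may be large on the other half of the circle. The next lemma is a counterpart, for Gauss cells, of the equispaced estimate of \citet{adcock2023}.

\begin{lemma}\label{lem:local}
Let $\alpha<1/(2\nu+1)$ and $\liminf q^2/L>1$. For $h\in\cT_K$ put $S=\nm h_\infty$ and $Y=\sqrt{K/N}\,\nm h_H$. On each cell, $h$ is within $e^{-cq}(S+Y)$ of an algebraic polynomial of degree less than $q$.
\end{lemma}
\begin{proof}
Let $f(t)=(d/dt)^rh(t/K)$. By Cauchy--Schwarz, $\sup_\R\lvert f\rvert\le C_1K^{-\nu}\nm h_H=C_1e^{L/2}Y$. Put $S'=\sup_{[0,K]}\lvert f\rvert+C_1Y$, which we may assume positive. The function $v=\log\lvert f/S'\rvert$ is subharmonic. It is at most $0$ on $[0,K]$, and by (F3) at most $L/2+\pi\lvert\Im z\rvert$ everywhere.

\emph{A majorant.} With $\lambda=L/\pi^2$, define
\[
V(z)=\pi\Im\int_0^z\sqrt{1+\lambda/w}\,dw\quad(\Im z\ge0),\qquad V(\bar z)=V(z).
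\]
On the real line, $V=0$ on $[0,\infty)$. For $0\le x\le\lambda$,
\[
V(-x)=\pi\int_0^x\sqrt{\lambda/s-1}\,ds\le2\pi\sqrt{\lambda x}=2\sqrt{Lx},
\]
and $V=\pi^2\lambda/2=L/2$ on $(-\infty,-\lambda]$. The normal derivative of $V$ vanishes on $(-\lambda,0)$. So $V$ is harmonic on $\Omega=\mathbb C\setminus\{(-\infty,-\lambda]\cup[0,\infty)\}$. For each $N$, $V-\pi\lvert\Im z\rvert$ is bounded. The maximum principle in the upper half-plane then gives
\[
V(z)\le2\sqrt L\,\lvert\Im\sqrt z\rvert+\pi\lvert\Im z\rvert .
\]
Let $\mu(z)$ be the harmonic measure of $(K,\infty)$ in $\mathbb C\setminus[0,\infty)$. Mapping by $\sqrt z$ shows that $\mu(z)\le C\lvert\Im\sqrt z\rvert/\sqrt K$ for $\lvert z\rvert\le3K/4$.

The function $v-V-L\mu/2$ is subharmonic and bounded above on $\Omega$. Its upper limit is non-positive at every boundary point except $K$ and $\infty$. By the extended maximum principle it is non-positive. Since $L/\sqrt K\to0$,
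\[
\lvert f(z)\rvert\le S'\exp\{(2\sqrt L+1)\lvert\Im\sqrt z\rvert+\pi\lvert\Im z\rvert\},\qquad\lvert z\rvert\le3K/4 .
\]

\emph{Approximation on a cell.} By reflection it suffices to treat $[j,j+1]$ with $j\le K/2$. Its Bernstein ellipse of parameter $e^{2s}$ is $\{j+\sin^2(x+is):x\in\R\}$. On this ellipse $\lvert\Im\sqrt z\rvert\le\sinh s$. This is immediate for $j=0$, and $\lvert\Im\sqrt z\rvert$ decreases under translation to the right. By (F3), $f$ is within
\[
C_sS'\exp\{2\sqrt L\sinh s-2sq\}
\]
of a polynomial of degree $q-r-1$. Since $\liminf q/\sqrt L>1$, this is at most $e^{-cq}S'$ for a small fixed $s$.

Integrating $r$ times gives a polynomial $p$ of degree less than $q$ such that $\lvert h(t/K)-p(t)\rvert$ and $\lvert f-p^{(r)}\rvert$ are at most $e^{-cq}S'$ on the cell. Markov's inequality, applied on every cell, gives
\[
S'\le(2q^2)^r(S+e^{-cq}S')+e^{-cq}S'+C_1Y .
\]
So $S'\le Cq^{2r}(S+Y)$, and the lemma follows with a smaller $c$.
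\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(c).}
Put $X=KQ_0D(h)$, and let $Y$ be as in Lemma~\ref{lem:local}. At each node $D(h)\le Cq^2X$, so $\lvert h\rvert\le Cq^2(X+\sqrt X)$ there. For a polynomial $p$ of degree less than $q$, Nikolskii's inequality and the exactness of the Gauss rule for $p^2$ give $\nm p_\infty\le q\max_i\lvert p(t_i)\rvert$. Lemma~\ref{lem:local} therefore yields
\begin{equation}\label{eq:S}
S\le Cq^3(X+\sqrt X)+Y .
\end{equation}

Consider a cell $I\subset B$. By (F3), $\bar\chi$ is within $1/q!$ on $I$ of a Taylor polynomial of degree less than $q$. So $\bar\chi h$ is within $Ce^{-cq}(S+Y)$ of a polynomial of degree at most $2q-2$, which the rule integrates exactly. On $I$, both $p_0$ and the density of $Q_0$ are within $C/K$ of one constant. With Lemma~\ref{lem:noise},
\[
\lvert(\PP_N-Q_0)(\bar\chi h1_I)\rvert\le\frac CK(e^{-cq}+\eta)(S+Y)+\tau .
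\]
Sum over the $2\ell^3$ cells of $B$; the other cells contribute $\tau$. Insert the result in \eqref{eq:energy} and use \eqref{eq:S}. Since $c\sqrt{\log N}\le q\le(\log N)^2$, we obtain
\[
X+Y^2\le\delta(X+\sqrt X+Y)+\delta^2,\qquad\delta=e^{-c\sqrt{\log N}} .
\]
Thus $X+Y^2\le C\delta^2$, and \eqref{eq:S} gives $S\le Cq^3\delta\to0$. \qed

\section{PROOF OF THE RATES}
\label{app:rates}

\paragraph{Proof of Theorem~\ref{thm:rate}(a).}
Fix $M\ge1$ and consider fields with $\Psi(g)\ge\max\Psi-MK/N$. By (F1) they have posterior probability at least $1-2/M$. The definition of $h$, the identity \eqref{eq:psi} and the bound $\nm h_\TT\le CN$ hold for any rule. Comparison with $g_0$ gives $\PP_Nh\ge-CM\epsilon_N^2$.

Each of the three normalisers satisfies
\[
\Bigl\lvert Qf-\int_0^1f\Bigr\rvert\le N^{-5}\nm f_\TT\qquad(f\in\cT_{2K-1}).
\]
For the first two the error is zero. For the Gauss rule, Taylor expansion on each cell bounds it by $2(2\pi)^{2q}\nm f_\TT/(2q)!=N^{-6+o(1)}\nm f_\TT$ at most.

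Put $x=\nm h_2$, and apply this bound to $p_1$, $p_1h$ and $h^2$. The density of $Q_0$ is then $p_0+O(K^{-\beta})$, $\lvert Qh^2-x^2\rvert\le CN^{-3}$, and $\lvert(\PP_0-Q_0)h\rvert\le CK^{-\beta}x+CN^{-3/2}$. Expand in an $L^2[0,1]$-orthonormal basis of $\cT_K$. Markov's inequality shows that, with probability at least $1-1/M$, $\lvert(\PP_N-\PP_0)h\rvert\le C\sqrt{MK/N}\,x$ for all $h\in\cT_K$. Hence
\[
Q_0D(h)=(\PP_N-Q_0)h-\PP_Nh\le CM(\epsilon_Nx+\epsilon_N^2).
\]
By \eqref{eq:D} and $\nm h_\infty\le CKx$ from (F3),
\[
x^2\le CM(\epsilon_Nx+\epsilon_N^2)(1+Kx)+CN^{-3}.
\]
Now $K\epsilon_N\to0$, because $\alpha<1/3$ and $\beta>1$. The terms containing $Kx$ are therefore absorbed, leaving $x\le CM\epsilon_N$ and $\nm h_\infty\to0$. It follows that $\nm{\log p_g-\log p_0}_2\le CM\epsilon_N$. Since $M$ is arbitrary, the claim follows. \qed

\paragraph{Proof of Theorem~\ref{thm:rate}(b).}
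Take $g_0=0$, so that $Q_0=Q$. Let $f=\pm K^{-1}\sum_k\sin\pi ku$, summed over odd $k\in[K/4,K/2]$. Then $\nm f_\TT\le1$, $Qf^2\le Q^\TT f^2=\int_\TT f^2\le1/K$ and $\nm f_H^2/N\le1/K$.

For $\lambda=\pi k/K$, let $e(\lambda)$ be the error of the cell rule on $\cos\{\lambda(t-\frac12)\}$. The Gauss remainder formula gives
\[
e(\lambda)=(-1)^q\frac{(q!)^4\lambda^{2q}\cos\lambda s}{(2q+1)\{(2q)!\}^3}\qquad\text{for some }\lvert s\rvert\le\tfrac12 .
\]
These errors have a common sign and size at least $e^{-Cq\log q}=N^{-o(1)}$. By the symmetry of the cell rule, for odd $k$,
\[
(\PP_0-Q)\sin\pi ku=\frac{e(\lambda)}K\sum_{j<K}\sin\{\lambda(j+\tfrac12)\}=\frac{e(\lambda)}{K\sin(\lambda/2)} .
\]
The sampling error of $f$ is $O_P((KN)^{-1/2})$. With the appropriate sign, $(\PP_N-Q)f\ge\delta_N/K$ with probability tending to one, for some $\delta_N=N^{-o(1)}$ with $\delta_N\le1$.

For $0\le t\le1$ we have $\log Qe^{tf}\le tQf+t^2Qf^2$. So \eqref{eq:lower} with $F=\delta_Nf/4$ gives $\PP_Nh\ge\delta_N^2/(8K)-C\eta^2$ for every typical $g$. By \eqref{eq:upper2}, $S\ge N^{-o(1)}$.

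Since $Qe^h=1$, $h$ has a zero in $[0,1]$. As $\log p_g$ differs from $h$ by a constant, $\nm{\log p_g}_\infty\ge S/2$. On each cell $\log p_g$ is within $\tau$ of a polynomial of degree less than $\ell$, as in Lemma~\ref{lem:noise}. Nikolskii's inequality then gives $\nm{\log p_g}_\infty\le\ell\sqrt K\,\nm{\log p_g}_2+\tau$. Hence $\nm{\log p_g}_2\ge K^{-1/2}N^{-o(1)}$. \qed

\end{document}
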